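# The Cost of Eliminating Equality from Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality can be compiled away from existential rules by axiomatizing it, but reasoners prefer to merge equal terms during the chase. We ask whether a better compilation could match merging. We consider Boolean queries, count facts in the worst case over inputs of $n$ facts, and allow compilation into any logic program with function symbols and negation, but without a built-in order. For rules without existential quantifiers, we determine the optimal worst-case exponent. If all chase sequences stay within $O(n^c)$ facts, then $O(n^k)$ facts suffice without equality, and $\Omega((n/\log n)^k)$ can be necessary. Here $k\ge2$ is given by the gap between fractional and integral edge covers for the arity of the input. Thus, a linear chase can be compiled at quadratic cost, whereas, as the arity grows, a chase of size $O(n^{1+\varepsilon})$ can require any prescribed polynomial. With existential quantifiers, we present one rule set whose Datalog-first chase is polynomial on all inputs, but whose query requires $n^{\Omega(\log\log n)}$ facts without equality.

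## 1 Introduction

*Existential rules with equality* consist of tuple-generating dependencies (TGDs), which derive facts, and equality-generating dependencies (EGDs), which derive that two terms denote the same object. A reasoner can handle equality natively, by merging terms during the *chase*. Alternatively, it can eliminate equality, for example by congruence axioms or by *singularization* (Marnette 2009). Skolemization then yields an ordinary logic program, to which optimizations such as magic sets apply.

The goal-driven technique of Benedikt, Motik, and Tsamoura (2018), later extended by Tsamoura and Motik (2024), uses both approaches. It singularizes the rules, optimizes the resulting program, and then undoes singularization so that the chase can merge terms again. Experiments support this last step: both congruence axioms (Motik et al. 2015) and singularization (Carral and Urbani 2020) perform poorly when evaluated directly. Carral and Urbani also show that both can destroy termination. These findings, however, concern particular axiomatizations. They leave open whether some equality-free program, perhaps tailored to the query, could always do about as well as the chase.

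Several lines of work are close to this question. Fractional edge covers determine the worst-case size of a join (Atserias, Grohe, and Marx 2013; Grohe and Marx 2014). Fattebert et al. (2026) use integral and fractional covers to bound the relations defined by an equality-free Datalog program. Their bounds concern those relations, which another program for the same Boolean query need not compute. Grädel et al. (2015) show that quotients add power to a polynomial-time logic of iterated first-order interpretations, a much richer language than Horn rules. Krötzsch, Marx, and Rudolph (2019) show that the terminating restricted chase expresses polynomial-time queries beyond Datalog.

In this paper we bound the number of facts that an equality-free program must derive, however it is constructed. For rules without existential quantifiers, we obtain matching exponents as a function of the chase size and the input arity. The chase pays for a *fractional* edge cover, whereas an equality-free program can be forced to pay for an *integral* one. A variant of singularization attains the latter bound, so it is worst-case optimal up to a polylogarithmic factor. For rules with existential quantifiers, we obtain a superpolynomial gap from the Datalog-first chase. In particular, a chase that is polynomial on all inputs can answer a query outside least fixpoint logic.

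Our lower bounds allow function symbols and negation. The polynomial ones also hold if negation is exchanged for a built-in order on constants, but they can fail if both are available. The proofs build on the parity construction of Cai, Fürer, and Immerman (1992), the long and narrow structures used for arity hierarchies (Grohe 1996), and orbit counting as used for choiceless computation (Blass, Gurevich, and Shelah 1999; Dawar, Richerby, and Rossman 2008). We add a sparse network of equalities that gives each object many interchangeable names.

The appendix contains the proofs.

## 2 Preliminaries

We write $[r]$ for $\{1,\dots,r\}$. A TGD has the form $\varphi\to\exists\vec y.\,\psi$, and an EGD has the form $\varphi\to x\approx x'$. Here $\varphi$ is a conjunction of relational atoms, $\psi$ is a relational atom, and all variables other than $\vec y$ occur in $\varphi$. These rules contain no constants or function symbols. A finite rule set $\Sigma$ is *full* if it has no existential quantifiers.

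Each $\Sigma$ comes with a nullary query predicate $Q$ and with *base predicates*, which do not occur in rule heads. Their maximum arity is the *base arity*. A *base instance* is a finite set of function-free facts over the base predicates. Entailment $\models_\approx$ interprets $\approx$ as equality, without the unique name assumption.

A *chase sequence* on a base instance $B$ starts from $B$ and applies the Skolemized rules one match at a time. We call functional terms *nulls*. An EGD step replaces one of two distinct terms with the other in all argument positions, and records the latter as the representative of the former. A constant is never replaced with a null. A TGD step adds the head, with its arguments replaced by their current representatives, provided this fact is new. When no step applies, the instance contains $Q$ iff $\Sigma\cup B\models_\approx Q$. A sequence is *Datalog-first* if it applies a rule with an existential quantifier only when no other rule applies. We let $\mathrm{size}_\Sigma(n)$ be the supremum of the sizes of all instances in all chase sequences on base instances with at most $n$ facts.

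A *logic programming rule* has an atom as its head, and atoms, negated atoms, and syntactic inequalities in its body. It may contain constants and function symbols, and each variable must occur in a positive body atom. No predicate has a special meaning. A *program* $P$ is a finite sequence of finite sets of such rules, called *strata*. A *round* adds the heads of all ground instances of the rules of a stratum whose bodies hold in the current instance. The result $P(B)$ is obtained by processing the strata in turn, each time taking the union over all rounds. This covers ordinary logic programs, as well as stratified and inflationary negation.

The *width* of $P$ is the least $p\ge1$ such that each rule has at most $p$ positive body atoms. We let $\mathrm{size}_P(n)=\sup\{|P(B)|:|B|\le n\}$, which can be infinite. Program $P$ is an *equality-free rewriting* of $\Sigma$ if, for each base instance $B$,
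$$Q\in P(B)\quad\text{iff}\quad\Sigma\cup B\models_\approx Q.$$

An *ordered program* has no negated atoms, but it may use comparisons $s<t$. These hold when $s$ and $t$ are constants and $s$ precedes $t$ in a given linear order. Such a program is an *ordered rewriting* if it is correct for each order, and its size is the supremum over all orders.

A *hypergraph* $H$ is a finite vertex set together with nonempty subsets, called hyperedges, that cover it. The *edge cover number* $\rho(H)$ is the least number of hyperedges that cover all vertices. The *fractional edge cover number* $\rho^*(H)$ is the least total weight of a nonnegative weighting of the hyperedges that gives each vertex weight at least one.

**Proposition 1** (Grohe and Marx 2014, Lemma 3.2). *A join with hypergraph $H$ of relations with at most $n$ tuples each has at most $n^{\rho^*(H)}$ tuples.*

Merging can shrink an instance, so $\mathrm{size}_\Sigma$ might seem to hide some of the facts that the chase produces. For full rules, it hides at most a polylogarithmic factor.

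**Proposition 2.** *Let $\Sigma$ be full with $\mathrm{size}_\Sigma(n)=O(n^c)$, where $c\ge1$. Then each chase sequence on $n$ facts has $O((n\log n)^c)$ steps. If smaller classes of constants are always merged into larger ones, the same bound holds for the number of distinct facts in the entire sequence.*

## 3 Motivation and Overview

The following two rules show what is lost when equality is eliminated.
$$E(x,y)\to x\approx y\tag{1}$$
$$G_1(x,y)\wedge G_2(y,z)\wedge G_3(z,x)\to R(x,y,z)\tag{2}$$
Merging never increases the number of base facts, so by Proposition 1 the chase never holds more than $n^{3/2}$ facts over $R$.

Now take $m$ facts for each $G_i$, all over distinct constants. Add $O(m)$ facts over $E$ that link these constants into three classes, one for each of $x$, $y$, and $z$. The chase ends with one $R$-fact, while congruence axioms produce $\Theta(m^3)$. Singularization takes each head variable from just one body atom. Since two atoms are needed to cover three variables, it still produces at least $m^2$ facts. The exponents $3/2$ and $2$ are the fractional and the integral edge cover numbers of the triangle.

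This example does not yet give a lower bound, since a goal-driven program might avoid computing $R$. We shall use recursion to make such a relation unavoidable. The resulting exponent is the following.

**Definition 1.** For an integer $a\ge2$ and a real $c\ge1$, let $\kappa(a,c)$ be the maximum of $2$ and all $\rho(H)$ where $H$ has hyperedges of size at most $a$ and $\rho^*(H)\le c$.

Such hypergraphs have at most $ac$ vertices, so the maximum exists.

**Theorem 1.** *Let $a\ge2$, $c\ge1$, and $k=\kappa(a,c)$.*

1. *Each full $\Sigma$ of base arity at most $a$ with $\mathrm{size}_\Sigma(n)=O(n^c)$ has an equality-free rewriting $P$ in Datalog with $\mathrm{size}_P(n)=O(n^k)$.*
2. *For some such $\Sigma$, each equality-free rewriting and each ordered rewriting $P$ satisfies $\mathrm{size}_P(n)=\Omega((n/\log n)^k)$.*

**Corollary 1.** *The following hold.*

1. *For each $a\ge2$, we have $\kappa(a,1)=2$.*
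2. *For each $\varepsilon>0$ and $k$, there is a full set $\Sigma$ of four rules with $\mathrm{size}_\Sigma(n)=O(n^{1+\varepsilon})$ whose equality-free and ordered rewritings all have size $\Omega(n^k)$.*
3. *We have $\kappa(a,c)\le\max\{2,(1+\ln a)c\}$. Moreover, $\kappa(2,c)\le\max\{2,4c/3\}$, with equality if $c$ is a multiple of $3/2$.*

The rule set in the second claim depends on $k$. Existential quantifiers remove this dependence.

**Theorem 2.** *There is a finite set $\Sigma_\infty$ of TGDs and EGDs such that all Datalog-first chase sequences, on all base instances, have length polynomial in the size of the instance, but each equality-free rewriting $P$ satisfies $\mathrm{size}_P(n)\ge n^{\Omega(\log\log n)}$.*

Section 4 presents the upper bound. Section 5 develops our lower bound technique, which Sections 6 and 7 apply.

## 4 Covered Singularization

For a full $\Sigma$, let $\mathrm{cl}(B)$ be the closure of $B$ under the TGDs of $\Sigma$ alone. If the chase is small, the arguments of each derived fact can be found in a few base facts. The proof adapts the tightness argument for the join size bound (Atserias, Grohe, and Marx 2013); see also Fattebert et al. (2026).

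**Lemma 1.** *Let $\Sigma$ be full, of base arity at most $a$, with $\mathrm{size}_\Sigma(n)=O(n^c)$. For each base instance $B$ and $F\in\mathrm{cl}(B)$, some set of at most $\kappa(a,c)$ facts of $B$ contains all constants of $F$.*

We therefore let the singularized rules derive only facts whose arguments are covered in this way.

**Definition 2.** For a full $\Sigma$, the Datalog program $\mathrm{cs}_k(\Sigma)$ uses fresh predicates $\mathit{Eq}$ and $K_m$, and contains the following rules.

1. It contains symmetry and transitivity of $\mathit{Eq}$, and $\mathit{Eq}(x_i,x_i)\leftarrow R(\vec x)$ for each base predicate $R$ and position $i$.
2. For each arity $m$ of a TGD head, it contains all rules $K_m(y_1,\dots,y_m)\leftarrow A_1\wedge\dots\wedge A_l$, up to renaming, where $0\le l\le k$, the $A_i$ are base atoms, no variable repeats in the body, and each $y_i$ occurs in the body.
3. For a body $\varphi$, let $\varphi'$ be obtained by replacing each occurrence of a variable $x$ after the first with a fresh $x'$ and adding $\mathit{Eq}(x,x')$. Each EGD $\varphi\to x\approx y$ yields $\mathit{Eq}(x,y)\leftarrow\varphi'$. Each TGD $\varphi\to R(x_1,\dots,x_m)$ yields, for fresh $\vec y$,
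$$R(\vec y)\leftarrow\varphi'\wedge K_m(\vec y)\wedge\textstyle\bigwedge_i\mathit{Eq}(x_i,y_i).$$

**Proposition 3.** *For $\Sigma$ as in Lemma 1 and $k=\kappa(a,c)$, program $\mathrm{cs}_k(\Sigma)$ is an equality-free rewriting of $\Sigma$ of size $O(n^k)$.*

## 5 Indistinguishable Instances

We next construct instances that a program cannot tell apart unless it derives many facts. We start from a long structure that cannot be cut using the constants of a few facts.

**Definition 3.** For $k\ge2$, a *$k$-frame* consists of a base instance $A$ in which no fact repeats a constant, a graph $\Gamma$ on the constants of $A$, and disjoint nonempty connected vertex sets called *columns*. A *block* is the set of constants of a fact of $A$. We require the following.

- **(F1)** Each block meets at most two columns.
- **(F2)** If $D$ is contained in a union of fewer than $k$ blocks, then all columns disjoint from $D$ lie in one component of $\Gamma-D$.

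We first apply the construction of Cai, Fürer, and Immerman. A *column vertex* is a vertex in some column. In the next two definitions, $v$ is a column vertex or the special symbol $0$.

**Definition 4.** A *tile* is a pair $(u,\beta)$ of a vertex $u$ and a set $\beta$ of edges incident to $u$. It is *$v$-legal* if $|\beta|$ is odd for $u=v$ and even for $u\ne v$. Instance $A^v$ contains $R((u_1,\beta_1),\dots,(u_m,\beta_m))$ whenever $R(u_1,\dots,u_m)\in A$, all tiles are $v$-legal, and they *agree*: each edge $u_iu_j$ of $\Gamma$ belongs to both or neither of $\beta_i$ and $\beta_j$.

We then give each tile many names, and connect the names by $E$-facts arranged in butterfly networks. Fix $d\ge1$. A *letter* is a pair $(s,b)$ of a block and a bit. A word is *$s$-pure* if all of its letters have block $s$. A *label for $u$* is a word $ww'$ of length $d$, where $w$ is $s$-pure and $w'$ is $s'$-pure for blocks $s,s'$ containing $u$. Either part may be empty.

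**Definition 5.** Instance $B^v$ uses fresh constants $(u,\beta,\lambda)$, where $(u,\beta)$ is a tile and $\lambda$ is a label for $u$. It contains two kinds of facts.

- *Copies.* For each $R((u_1,\beta_1),\dots,(u_m,\beta_m))\in A^v$ and each $\{u_1,\dots,u_m\}$-pure word $\lambda$ of length $d$, it contains $R((u_1,\beta_1,\lambda),\dots,(u_m,\beta_m,\lambda))$.
- *Links.* For each $v$-legal tile $(u,\beta)$, possibly equal blocks $s,s'$ containing $u$, bits $b,b'$, $s$-pure $w$, and $s'$-pure $w'$ with $|ww'|=d-1$, it contains
$$E\big((u,\beta,\,w(s,b)w'),\ (u,\beta,\,w(s',b')w')\big).$$

Instance $C$ consists of the facts of $B^0$ in which all edge sets are empty and all bits are zero.

There are $2^d|A^v|$ copies and at most $|A|^2d\,2^{d+1}$ links per tile. Thus, $|B^v|=O(d\,2^d)$ for a fixed frame.

Rule (1) collapses $B^v$ back to $A^v$. A program, in contrast, must treat symmetric names alike. If it derives a fact whose vertices need $k$ blocks to be covered, it derives $2^{dk}$ such facts. Otherwise, no derived fact cuts the frame, and the parity defect at $v$ can always be moved out of sight.

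**Lemma 2.** *Let $P$ be a program of width $p$, and let $v$ be a column vertex of a $k$-frame with more than $2pk$ columns. If $|P(B^v)|<2^{dk}$, then $Q\in P(B^0)$ iff $Q\in P(B^v)$.*

An order destroys the symmetry, but monotonicity can take its place.

**Lemma 3.** *Let $P$ be an ordered program of width $p$, and let $v$ be a column vertex of a $k$-frame with more than $2pk$ columns. There is an order under which $|P(B^0)|<2^{dk}$ and $Q\in P(C)$ imply $Q\in P(B^v)$.*

Let $\Sigma$ contain (1) and no other rule that mentions $E$. A frame is *hard* for $\Sigma$ if $\Sigma\cup A\models_\approx Q$, but $\Sigma\cup A^v\not\models_\approx Q$ for each column vertex $v$.

**Proposition 4.** *If $\Sigma$ has hard $k$-frames with arbitrarily many columns, then all equality-free and ordered rewritings of $\Sigma$ have size $\Omega((n/\log n)^k)$.*

Lemma 2 locates the blowup on an instance where the query is false. For equality-free rewritings, it therefore does not help to stop as soon as $Q$ is derived.

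## 6 Hard Rule Sets

Two rules suffice for the quadratic bound. Let $\Sigma_{\mathrm{lin}}$ consist of (1) and
$$V(x,y)\wedge W(x,y)\to Q.\tag{3}$$

For higher exponents, let $H$ be a hypergraph on $[r]$. Write $\vec y_e$ for the restriction of $\vec y=y_1,\dots,y_r$ to a hyperedge $e$, and let
$$\gamma(\vec y,\vec z)=\bigwedge_{e\in H}G_e(\vec y_e)\wedge\bigwedge_{j<r}\big(V(y_j,z_j)\wedge V(z_j,y_{j+1})\big).$$
Set $\Sigma_H$ consists of (1) and the following rules, where all predicates except $R$ and $Q$ are base predicates.
$$S(y_r)\wedge\gamma(\vec y,\vec z)\to R(\vec y)\tag{4}$$
$$R(\vec x)\wedge\textstyle\bigwedge_{j\le r}W(x_j,y_j)\wedge\gamma(\vec y,\vec z)\to R(\vec y)\tag{5}$$
$$R(\vec y)\wedge T(y_r)\to Q\tag{6}$$
These rules search for a grid with $r$ rows, one column at a time. The $G_e$ atoms keep the number of candidate columns small.

**Proposition 5.** *We have $\mathrm{size}_{\Sigma_{\mathrm{lin}}}(n)\le n+1$ and $\mathrm{size}_{\Sigma_H}(n)\le n^{\rho^*(H)}+n+1$. Set $\Sigma_{\mathrm{lin}}$ has hard $2$-frames with arbitrarily many columns. If $\rho(H)\ge2$, then $\Sigma_H$ has hard $\rho(H)$-frames with arbitrarily many columns.*

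The gap also concerns running time. The query of $\Sigma_H$ can be answered in time $n^{2\rho^*(H)+O(1)}$ by merging constants, enumerating the join of the $G_e$ (Grohe and Marx 2014, Theorem 3.5), and searching the graph on its tuples.

A program with *both* an order and negation escapes our bound. It can compute the equivalence generated by $E$, select the least constant of each class, and evaluate (4)–(6) on these constants, using $O(n^2+n^{\rho^*(H)})$ facts. What native equality provides here is the choice of a representative.

## 7 A Superpolynomial Gap

To obtain one rule set that simulates $\Sigma_H$ for infinitely many $H$, we move $H$ into the data. Predicates $\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$ describe a line $0,\dots,r$. Facts $\mathit{In}(j,i)$ and $\mathit{Out}(j,i)$ say whether vertex $j$ belongs to the $i$-th hyperedge. A tuple for that hyperedge is an object $o$ with $\mathit{Obj}(o,i)$, and $\mathit{Val}(o,j,x)$ gives its value at $j$. These predicates and $E,S,T,V,W$ are the base predicates.

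Set $\Sigma_\infty$ consists of (1) and (7)–(29). The first group of rules deals with malformed inputs. Rule (12) is an equality version of the "emergency brake" technique (Krötzsch, Marx, and Rudolph 2019).
$$\begin{aligned}
\mathit{First}(j)\wedge\mathit{First}(j')&\to j\approx j'&&(7)\\
\mathit{Next}(i,j)\wedge\mathit{Next}(i,j')&\to j\approx j'&&(8)\\
\mathit{Val}(o,j,x)\wedge\mathit{Val}(o,j,x')&\to x\approx x'&&(9)\\
\mathit{Last}(i)\wedge\mathit{Next}(i,j)&\to\mathit{Bad}&&(10)\\
\mathit{In}(j,i)\wedge\mathit{Out}(j,i)&\to\mathit{Bad}&&(11)\\
\mathit{Bad}\wedge\mathit{Node}(t,j)&\to t\approx j&&(12)
\end{aligned}$$

The second group runs the join algorithm of Grohe and Marx (2014), storing partial tuples in a tree of nulls. Before a tuple $t$ is extended by value $x$ at vertex $j$, predicate $\mathit{Scan}$ checks all hyperedges. Its last argument advances by two for each hyperedge containing $j$. This verifies that $j$ lies in half of the hyperedges, so the rules themselves certify a fractional cover of weight two.
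$$\begin{aligned}
\mathit{First}(j)&\to\exists t.\,\mathit{Node}(t,j)&&(13)\\
\mathit{First}(j)\wedge\mathit{Node}(t,j)&\to\mathit{Root}(t)&&(14)\\
\mathit{Root}(t)\wedge\mathit{Obj}(o,i)&\to\mathit{Alive}(t,o,i)&&(15)\\
\mathit{Node}(t,j')\wedge\mathit{Next}(j',j)\wedge\mathit{Val}(o,j,x)\wedge\mathit{First}(i)&\to\mathit{Scan}(t,j,x,i,i)&&(16)\\
\mathit{Scan}(t,j,x,i,l)\wedge\mathit{Next}(i,i')\wedge\mathit{Out}(j,i')&\to\mathit{Scan}(t,j,x,i',l)&&(17)\\
\mathit{Scan}(t,j,x,i,l)\wedge\mathit{Next}(i,i')\wedge\mathit{In}(j,i')\wedge\mathit{Alive}(t,o,i')\quad&\\
{}\wedge\mathit{Val}(o,j,x)\wedge\mathit{Next}(l,l')\wedge\mathit{Next}(l',l'')&\to\mathit{Scan}(t,j,x,i',l'')&&(18)\\
\mathit{Scan}(t,j,x,i,i)\wedge\mathit{Last}(i)&\to\exists t'.\,\mathit{Child}(t,j,x,t')&&(19)\\
\mathit{Child}(t,j,x,t')&\to\mathit{Node}(t',j)&&(20)\\
\mathit{Alive}(t,o,i)\wedge\mathit{Child}(t,j,x,t')\wedge\mathit{Out}(j,i)&\to\mathit{Alive}(t',o,i)&&(21)\\
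\mathit{Alive}(t,o,i)\wedge\mathit{Child}(t,j,x,t')\wedge\mathit{Val}(o,j,x)&\to\mathit{Alive}(t',o,i)&&(22)
\end{aligned}$$

The third group evaluates (4)–(6) on this tree.
$$\begin{aligned}
\mathit{Root}(t)\wedge\mathit{Child}(t,j,y,t')&\to\mathit{Col}(t',y)&&(23)\\
\mathit{Col}(t,y)\wedge V(y,z)\wedge V(z,y')\wedge\mathit{Child}(t,j,y',t')&\to\mathit{Col}(t',y')&&(24)\\
\mathit{Root}(t)&\to\mathit{Adj}(t,t)&&(25)\\
\mathit{Adj}(s,t)\wedge\mathit{Child}(s,j,x,s')\wedge\mathit{Child}(t,j,y,t')\wedge W(x,y)&\to\mathit{Adj}(s',t')&&(26)\\
\mathit{Col}(t,y)\wedge S(y)\wedge\mathit{Node}(t,j)\wedge\mathit{Last}(j)&\to\mathit{Reach}(t)&&(27)\\
\mathit{Reach}(s)\wedge\mathit{Adj}(s,t)\wedge\mathit{Col}(t,y)&\to\mathit{Reach}(t)&&(28)\\
\mathit{Reach}(t)\wedge\mathit{Col}(t,y)\wedge T(y)&\to Q&&(29)
\end{aligned}$$

**Proposition 6.** *Each Datalog-first chase sequence of $\Sigma_\infty$ on $n$ facts creates $O(n^3)$ nulls and has length polynomial in $n$.*

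We simulate the standard linear-algebraic example of the set cover integrality gap. Let $k\ge2$ and $r=2^k$. Let $\alpha_1,\dots,\alpha_r$ enumerate $\mathbb F_2^k$, and let $\omega_1,\dots,\omega_r$ list all nonzero vectors, one of them twice. Put $e_i=\{j:\alpha_i\cdot\omega_j=1\}$, and let $H_k$ consist of the nonempty $e_i$. Each $j$ lies in exactly $r/2$ of the sets. A family of the $e_i$ covers $[r]$ iff the corresponding $\alpha_i$ span $\mathbb F_2^k$, so $\rho(H_k)=k$.

For a base instance $B$ of $\Sigma_{H_k}$, instance $\mathrm{enc}(B)$ replaces each fact $G_{e_i}((x_j)_{j\in e_i})$ with $\mathit{Obj}(o,i)$ and $\mathit{Val}(o,j,x_j)$ for $j\in e_i$, where $o$ is fresh. It also adds the line on fresh constants $0,\dots,r$, and the $\mathit{In}$ and $\mathit{Out}$ facts describing $e_1,\dots,e_r$.

**Proposition 7.** *We have $\Sigma_\infty\cup\mathrm{enc}(B)\models_\approx Q$ iff $\Sigma_{H_k}\cup B\models_\approx Q$.*

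A rewriting of $\Sigma_\infty$ thus yields programs of the same width for all $\Sigma_{H_k}$, and Theorem 2 follows from Lemma 2. Function-free programs have polynomial size, and inflationary Datalog with negation captures least fixpoint logic (Abiteboul, Hull, and Vianu 1995). Hence, the query of $\Sigma_\infty$ is not definable in that logic.

## 8 Conclusion & Outlook

We showed that returning to native equality after a goal-driven transformation can be necessary for efficiency: no optimization that stays within logic programs without an order can replace it in the worst case. For full rules, we determined the exponent of the loss, and with existential quantifiers the loss can be superpolynomial. We do not know whether the bound of Theorem 2 is tight, or whether the logarithmic factor in Theorem 1 can be removed. It would also be interesting to identify rule sets whose equalities can be eliminated at no asymptotic cost.

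## References

Abiteboul, S.; Hull, R.; and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.

Atserias, A.; Grohe, M.; and Marx, D. 2013. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42(4).

Benedikt, M.; Motik, B.; and Tsamoura, E. 2018. Goal-driven query answering for existential rules with equality. In *AAAI*.

Blass, A.; Gurevich, Y.; and Shelah, S. 1999. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100.

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4).

Carral, D., and Urbani, J. 2020. Checking chase termination over ontologies of existential rules with equality. In *AAAI*.

Dawar, A.; Richerby, D.; and Rossman, B. 2008. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. *Ann. Pure Appl. Logic* 152.

Fattebert, C.; Jiang, Z.; Koch, C.; Pichler, R.; and Wang, Q. 2026. Size bound-adorned Datalog. *Proc. ACM Manag. Data* 4(2).

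Grädel, E.; Pakusa, W.; Schalthöfer, S.; and Kaiser, Ł. 2015. Characterising choiceless polynomial time with first-order interpretations. In *LICS*.

Grohe, M. 1996. Arity hierarchies. *Ann. Pure Appl. Logic* 82(2).

Grohe, M., and Marx, D. 2014. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11(1). arXiv:1711.04506.

Krötzsch, M.; Marx, M.; and Rudolph, S. 2019. The power of the terminating chase. In *ICDT*.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13(4).

Marnette, B. 2009. Generalized schema-mappings: From termination to tractability. In *PODS*.

Motik, B.; Nenov, Y.; Piro, R.; and Horrocks, I. 2015. Handling owl:sameAs via rewriting. In *AAAI*.

Ngo, H. Q.; Porat, E.; Ré, C.; and Rudra, A. 2018. Worst-case optimal join algorithms. *J. ACM* 65(3).

Tsamoura, E., and Motik, B. 2024. Goal-driven query answering over first- and second-order dependencies with equality. arXiv:2412.09125.

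## A Proofs

### A.1 Length of the Chase

**Proof of Proposition 2.** The choice of representatives affects the instances only up to isomorphism, so assume that smaller classes are merged into larger ones. Let $I_i$ be the instance after $i$ steps on $B$, and let $\mu_i$ map constants to their representatives at that point. Induction gives $I_i\subseteq\mathrm{cl}(\mu_i(B))$.

The class of a constant at least doubles whenever its representative changes. Hence, $B^*=\bigcup_i\mu_i(B)$ has $O(n\log n)$ facts. All $I_i$ are contained in $\mathrm{cl}(B^*)$. This instance occurs in a chase sequence on $B^*$, so it has $O((n\log n)^c)$ facts. Finally, there are $O(n)$ EGD steps, and each TGD step adds a fact that was never present before. ∎

### A.2 Correctness of Covered Singularization

**Proof of Lemma 1.** Let $U$ be the set of constants of $F$, which we may assume to be nonempty. Let $H$ be the hypergraph on $U$ whose hyperedges are the nonempty intersections of $U$ with the constant sets of facts of $B$. These have size at most $a$, so it suffices to show $\rho^*(H)\le c$.

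By linear programming duality, there are weights $q_u\ge0$ with $\sum_{u\in U}q_u=\rho^*(H)$ and $\sum_{u\in e}q_u\le1$ for each hyperedge $e$. For $N\ge1$, introduce $\lfloor N^{q_u}\rfloor$ fresh copies of each $u\in U$. Consider all maps that send each $u\in U$ to one of its copies and fix the other constants. Let $B_N$ be the union of the images of $B$ under these maps.

Each fact of $B$ has at most $N$ images, so $|B_N|\le N|B|$. Each map is a homomorphism from $B$ to $B_N$, so it sends $F$ into $\mathrm{cl}(B_N)$. Distinct maps give distinct images of $F$. Therefore,
$$2^{-|U|}N^{\rho^*(H)}\le|\mathrm{cl}(B_N)|\le\mathrm{size}_\Sigma(N|B|)=O(N^c).$$
Letting $N$ grow proves the claim. ∎

**Proof of Proposition 3.** Let $M$ be the result of $\mathrm{cs}_k(\Sigma)$ on a base instance $B$ of $n$ facts. It contains $O(n^2)$ facts over $\mathit{Eq}$ and $O(n^k)$ facts over each $K_m$. The arguments of every other derived fact satisfy some $K_m$. Thus, $|M|=O(n^k)$.

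Each model of $\Sigma\cup B$ becomes a model of the program if $\mathit{Eq}$ is interpreted as equality and each $K_m$ as the full relation. Hence, $Q\in M$ implies $\Sigma\cup B\models_\approx Q$.

For the converse, note that $\mathit{Eq}$ is an equivalence on the constants of $B$. Let $h$ map each constant to a fixed member of its class, and let $J$ be the image under $h$ of the facts of $M$ over the predicates of $\Sigma$. Map $h$ turns each match of $\varphi'$ into a match of $\varphi$, so induction on derivations gives $J\subseteq\mathrm{cl}(h(B))$. We show that $J$ satisfies $\Sigma$.

Take a match of a body $\varphi$ in $J$. Choosing a preimage in $M$ for each matched atom gives a match of $\varphi'$ in $M$. For an EGD, the corresponding $\mathit{Eq}$ fact is derived, so the two values coincide in $J$. For a TGD, the instantiated head $R(\vec u)$ belongs to $\mathrm{cl}(h(B))$. By Lemma 1, at most $k$ facts of $h(B)$ contain all of $\vec u$. Their preimages in $B$ provide a tuple $\vec u'$ with $K_m(\vec u')\in M$ and $h(\vec u')=\vec u$. The program then derives $R(\vec u')$, so $R(\vec u)\in J$.

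Thus, $J$ is a model of $\Sigma\cup B$ when constants are interpreted by $h$. If $Q\notin M$, then $Q$ is false in this model. ∎

### A.3 Properties of the Indistinguishable Instances

We use two kinds of permutations of the constants $(u,\beta,\lambda)$, where $\beta$ may have either parity. They act on terms, facts, and ground rules in the obvious way. These constants are fresh, so the permutations fix all symbols of $P$.

For $t\in[d]$ and a block $s$, the *toggle* at $(t,s)$ complements the $t$-th bit of each label whose $t$-th letter has block $s$. It maps copies to copies and links to links, so it is an automorphism of $B^0$ and of each $B^v$.

For an edge set $\delta$, the *flip* by $\delta$ maps $(u,\beta,\lambda)$ to $(u,\beta\mathbin\triangle\delta_u,\lambda)$, where $\delta_u$ consists of the edges of $\delta$ incident to $u$. Flips preserve agreement and are closed under composition. The flip by a path between distinct column vertices $v$ and $v'$ changes parities exactly at $v$ and $v'$, so it maps $B^v$ onto $B^{v'}$. By (F2) with $D=\emptyset$, all such instances are isomorphic.

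A fact or ground rule *touches* $u$ if it contains a constant $(u,\beta,\lambda)$, possibly nested in a term. It *avoids* $v$ if it touches no vertex in the column of $v$. A fact is *light* if the vertices it touches lie in a union of fewer than $k$ blocks. Toggles and flips preserve these notions. We need three observations.

**(O1)** *A fact $F$ that is not light has at least $2^{dk}$ images under compositions of toggles.* For each $t$, the blocks at position $t$ of the labels in $F$ cover all vertices touched by $F$, so there are at least $k$ of them. Thus, at least $dk$ toggles affect $F$. They change disjoint sets of bit occurrences in $F$, so distinct sets of these toggles give distinct images.

**(O2)** *If $F$ is light and avoids $v$ and $v'$, then some flip maps $B^v$ onto $B^{v'}$ and fixes $F$.* By (F2), there is a path from $v$ to $v'$ none of whose vertices is touched by $F$. We flip by this path.

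**(O3)** *A ground instance of a rule of $P$ whose positive body atoms are light avoids some column vertex.* Each vertex that it touches is touched by a positive body atom. These vertices lie in at most $pk$ blocks, which by (F1) meet at most $2pk$ columns.

**Proof of Lemma 2.** By isomorphism, $|P(B^v)|<2^{dk}$ holds for every column vertex $v$. Each $P(B^v)$ is closed under toggles, so by (O1) all of its facts are light.

Run $P$ simultaneously on $B^0$ and all $B^v$, and let $I^0$ and $I^v$ be the instances after the same round of the same stratum. Each flip from $B^v$ onto $B^{v'}$ maps $I^v$ onto $I^{v'}$. We prove two invariants.

1. Each fact of $I^0$ is light.
2. For each column vertex $v$ and each fact $F$ that avoids $v$, we have $F\in I^0$ iff $F\in I^v$.

Initially, each fact lies over one block and $k\ge2$, which gives the first invariant. The second holds because $0$-legality and $v$-legality differ only at $v$. Both invariants survive the union taken at the end of a stratum. It remains to consider one round, which produces $J^0$ and $J^v$. By the second invariant, if a ground rule avoids $v'$, then its body holds in $I^0$ iff it holds in $I^{v'}$. This includes its negated atoms and inequalities.

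Suppose that $F$ is derived from $I^0$ by a ground rule $g$. By (O3), $g$ avoids some $v'$. Hence, $F\in J^{v'}$, and so $F$ is light. If $F$ also avoids $v$, then (O2) gives a flip that fixes $F$ and maps $J^{v'}$ onto $J^v$. Thus, $F\in J^v$.

Conversely, suppose that $F$ avoids $v$ and is derived from $I^v$ by $g$. Fact $F$ is light, and by (O3) $g$ avoids some $v'$. By (O2), a flip $\pi$ fixes $F$ and maps $I^v$ onto $I^{v'}$. The ground rule $\pi(g)$ has head $F$, avoids $v'$, and its body holds in $I^{v'}$. Its body therefore holds in $I^0$, so $F\in J^0$.

This proves the invariants. The lemma follows because $Q$ avoids every column vertex. ∎

**Proof of Lemma 3.** Let the *key* of $(u,\beta,\lambda)$ consist of $u$ and the sequence of blocks of $\lambda$. Order these constants by their keys, break ties arbitrarily, and put all other constants first. Distinct constants of $C$ have distinct keys, and toggles and flips preserve keys. Hence, they preserve all comparisons and inequalities used in derivations from $C$.

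Each composition of toggles maps $C$ into $B^0$. Since $P$ has no negated atoms, it also maps $P(C)$ into $P(B^0)$. By (O1), all facts of $P(C)$ are light.

We prove the following by induction on the derivation of $F\in P(C)$: if $F$ avoids $v'$ and a flip $\pi$ maps $B^{v'}$ onto $B^v$, then $\pi(F)\in P(B^v)$.

If $F\in C$, then $F\in B^{v'}$, and so $\pi(F)\in B^v$. Otherwise, $F$ is derived by a ground rule $g$, which avoids some $v''$ by (O3). By (O2), a flip $\pi'$ fixes $F$ and maps $B^{v''}$ onto $B^{v'}$. The induction hypothesis, applied with $v''$ and $\pi\circ\pi'$, puts all body atoms of $\pi(\pi'(g))$ in $P(B^v)$. The comparisons and inequalities of this rule still hold, and its head is $\pi(F)$.

Taking $F=Q$, $v'=v$, and the identity for $\pi$ completes the proof. ∎

**Proof of Proposition 4.** The links connect all names of a tile. Indeed, a label $ww'$ can be made $s$-pure by rewriting $w'$ from left to right, and any $s$-pure label can be rewritten into any $s'$-pure label from right to left. The same holds within $C$, using only zero bits.

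Identifying linked constants therefore turns $B^v$ into $A^v$, and $C$ into a copy of $A$, up to facts of the form $E(x,x)$. Such facts have no effect, since $E$ occurs only in (1). Thus, for a hard frame, $Q$ is entailed on $C$ and on $B^0\supseteq C$, but not on $B^v$ for a column vertex $v$.

Given a rewriting $P$ of width $p$, fix a hard $k$-frame with more than $2pk$ columns. By Lemma 2 or Lemma 3, for each $d$ there is an instance of size $O(d\,2^d)$ on which the result of $P$ has at least $2^{dk}$ facts. For large $n$, the largest $d$ for which this size bound is at most $n$ satisfies $2^d=\Omega(n/\log n)$. ∎

### A.4 Correctness of the Hard Rule Sets

**Proof of Proposition 5.** Merging does not increase the number of base facts. For $\Sigma_H$, each $R$-fact belongs to the join of the $G_e$, and merging preserves this property. Proposition 1 gives the size bounds.

For hardness, we use the following parity argument. If $v$ is a column vertex, one cannot choose a $v$-legal tile at every vertex so that the tiles agree along all edges. Such a choice would define a subgraph with exactly one vertex of odd degree.

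For $\Sigma_{\mathrm{lin}}$ and $L\ge2$, let $A$ contain $V((1,1),(1,2))$, $W((L,1),(L,2))$, and $E((\ell,j),(\ell+1,j))$ for $1\le\ell<L$ and $j\in[2]$. Let $\Gamma$ be the cycle formed by these facts, and let each vertex be a column. Deleting one vertex or two adjacent vertices leaves a cycle connected, so this is a $2$-frame. Clearly, $Q$ is entailed on $A$.

Each vertex has two $v$-legal tiles, and each incident edge belongs to exactly one of them. Each fact of $A$ thus lifts to a perfect matching in $A^v$. The classes generated by $E$ are two paths above $j=1$ and two paths above $j=2$. A match of (3) would join a path of each kind at both ends, which the parity argument excludes.

For $\Sigma_H$ and $L\ge2$, take the vertices $(\ell,j)$ with $\ell\in[L]$ and $j\in\{1,\frac32,2,\dots,r\}$. Let $A$ contain

- $V((\ell,j),(\ell,j+\frac12))$ for all $\ell$ and all $j<r$;
- $W((\ell,j),(\ell+1,j))$ for $\ell<L$ and integer $j$;
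- $G_e(((\ell,j))_{j\in e})$ for all $\ell$ and $e\in H$; and
- $S((1,r))$ and $T((L,r))$.

The edges of $\Gamma$ are given by the $V$- and $W$-facts. Column $\ell$ consists of the vertices with first component $\ell$. For integer $j$, *row $j$* is the path on the vertices with second component $j$.

Condition (F1) is immediate. The rows met by any one block are indexed within a single hyperedge. Fewer than $\rho(H)$ blocks therefore miss an entire row, and this row meets all columns. This proves (F2).

Rules (4)–(6) derive $Q$ on $A$. Instance $A^v$ has no $E$-facts, so a derivation of $Q$ on it would consist of one application of (4), a chain of applications of (5), and one application of (6). The $S$-, $V$-, $W$-, and $T$-atoms force it to traverse columns $1,\dots,L$ in order. It selects one legal tile at each vertex and checks agreement along each edge. The parity argument excludes this. ∎

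**Proof of Theorem 1.** The first claim is Proposition 3. For the second, take $\Sigma_{\mathrm{lin}}$ if $k=2$. Otherwise, take $\Sigma_H$ for a hypergraph attaining the maximum in Definition 1. Then apply Propositions 4 and 5. ∎

**Proof of Corollary 1.** In a fractional cover of total weight one, each hyperedge of positive weight contains all vertices. This proves the first claim.

For the second, we vary Example 4.2 of Grohe and Marx (2014). For an integer $k\ge1$ and $m>k$, let the vertices of $H$ be the $k$-element subsets of $[m]$. Let the $i$-th hyperedge consist of those that omit $i$. Any $k$ hyperedges miss a vertex, so $\rho(H)\ge k+1$. Each vertex lies in $m-k$ hyperedges, so $\rho^*(H)\le m/(m-k)\le1+\varepsilon$ for large $m$. Apply Propositions 4 and 5 to $\Sigma_H$.

For the third, Lovász (1975) proves $\rho(H)\le(1+\ln a)\rho^*(H)$ when hyperedges have size at most $a$. For $a=2$, singleton hyperedges are needed only for otherwise isolated vertices, which contribute equally to $\rho$ and $\rho^*$. A graph without isolated vertices has an optimal fractional edge cover consisting of vertex-disjoint stars with edge weights $1$ and odd cycles with edge weights $1/2$ (see Ngo et al. 2018). A cycle of odd length $l\ge3$ can be covered by $(l+1)/2\le\frac43\cdot\frac l2$ edges. Disjoint unions of triangles attain this ratio. ∎

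### A.5 Properties of $\Sigma_\infty$

**Proof of Proposition 6.** Before the first null is created, rules (1) and (7)–(11) are applied exhaustively. We distinguish two cases.

Suppose that $\mathit{Bad}$ has been derived. By (12) and (20), each new null is replaced by a constant before the next null is created. All Skolem terms therefore have constants as arguments. There are at most three arguments, which gives $O(n^3)$ nulls.

Suppose that $\mathit{Bad}$ has not been derived. No TGD adds base facts, so $\mathit{Bad}$ is never derived and no EGD applies again. If (19) is never applied, there is at most one null. Otherwise, the $\mathit{Scan}$ facts trace a $\mathit{Next}$-path from the unique $\mathit{First}$ element to a $\mathit{Last}$ element. Relation $\mathit{Next}$ is functional, and the last element has no successor. Hence, the path has no repetitions and contains everything reachable from its start. Call its elements $0,\dots,r$, where $r\le n$. For $i\in[r]$, put $e_i=\{j\in[r]:\mathit{In}(j,i)\}$.

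The nulls form a tree under $\mathit{Child}$. A null $t$ at depth $j$ satisfies $\mathit{Node}(t,j)$, and it is determined by the values $x_1,\dots,x_j$ on its branch. We claim that such a null has the following properties.

- **(a)** Each $j'\in[j]$ lies in at least $r/2$ of the sets $e_i$.
- **(b)** If $e_i\cap[j]\ne\emptyset$, then some $o$ satisfies $\mathit{Obj}(o,i)$ and $\mathit{Val}(o,j',x_{j'})$ for all $j'\in e_i\cap[j]$.

For (a), consider the scan that created the node at depth $j'$ on the branch. Its counter moved from $0$ to $r$, so it used (18) for $r/2$ distinct indices.

For (b), let $j^*=\max(e_i\cap[j])$. Since $\mathit{In}$ and $\mathit{Out}$ are disjoint, the scan for depth $j^*$ passed index $i$ by (18). Thus, some $o$ satisfies $\mathit{Val}(o,j^*,x_{j^*})$ and is alive for $i$ at depth $j^*-1$. Trace this $\mathit{Alive}$ fact back to (15), which gives $\mathit{Obj}(o,i)$. At each depth $j'\in e_i$ with $j'<j^*$, rule (21) is unavailable, so (22) gives $\mathit{Val}(o,j',x_{j'})$.

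By (b), the tuple $x_1,\dots,x_j$ belongs to a join of relations on the nonempty sets $e_i\cap[j]$. By (9), each object contributes at most one tuple to each relation, so each relation has at most $n$ tuples. By (a), the weights $2/r$ form a fractional cover of total weight at most two. Proposition 1 bounds the number of nulls at depth $j$ by $n^2$. There are thus at most $n^3+1$ nulls.

In both cases, polynomially many facts can be formed from the terms of the sequence. Each step either adds a fact that was never present before or permanently eliminates a term from the argument positions. Hence, the length is polynomial. ∎

**Proof of Proposition 7.** On $\mathrm{enc}(B)$, fact $\mathit{Bad}$ is not derived. Only the constants of $B$ are merged, and exactly as (1) prescribes. Let $B'$ be $B$ after these merges.

By property (b), each null at depth $r$ represents a tuple in the join of the $G_e$ on $B'$. Conversely, take a tuple in this join and a witnessing object $o_i$ for each nonempty $e_i$. By induction on $j$, its prefix of length $j$ is represented by a null at which each $o_i$ is alive for $i$. The case $j=0$ follows from (13)–(15). For the inductive step, the scan succeeds using the $o_i$, and its counter ends at $r$ because $j$ lies in exactly $r/2$ sets. Rule (22) keeps $o_i$ alive if $j\in e_i$, and rule (21) does so otherwise.

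By (23) and (24), $\mathit{Col}(t,y)$ holds iff the tuple of $t$ ends in $y$ and its consecutive entries are joined by $V$-paths of length two. By (25) and (26), $\mathit{Adj}(s,t)$ holds iff the two tuples have equal length and are componentwise related by $W$. Hence, (27)–(29) act on the nulls at depth $r$ exactly as (4)–(6) act on their tuples. ∎

### A.6 The Superpolynomial Lower Bound

**Proof of Theorem 2.** The upper bound is Proposition 6. Let $P$ be an equality-free rewriting of $\Sigma_\infty$ of width $p$. We may assume that $P$ mentions neither the predicates $G_e$ nor the constants $0,\dots,r$.

For $r=2^k$, obtain $P_k$ by adding to $P$ a first stratum that computes the encoding. This stratum states the line and the $\mathit{In}$ and $\mathit{Out}$ facts as rules with empty bodies. For each nonempty $e_i$ and each $j\in e_i$, it also contains
$$\mathit{Obj}(g_i(\vec y_{e_i}),i)\leftarrow G_{e_i}(\vec y_{e_i}),\qquad\mathit{Val}(g_i(\vec y_{e_i}),j,y_j)\leftarrow G_{e_i}(\vec y_{e_i}),$$
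where $g_i$ is a fresh function symbol. Program $P_k$ has width $p$.

The $g_i$ do not occur in $P$, so $P$ treats the terms $g_i(\dots)$ as distinct fresh constants. For each $B$ not containing $0,\dots,r$, instance $P_k(B)$ thus equals $P(\mathrm{enc}(B))$ up to renaming objects, together with the $G_e$-facts of $B$. By Proposition 7, $P_k$ answers the query of $\Sigma_{H_k}$ correctly on such $B$.

Take the hard $k$-frame for $\Sigma_{H_k}$ from Section A.4 with $L=2pk+1$ columns, let $d=r$, and fix a column vertex $v$. As in the proof of Proposition 4, $Q$ is entailed on $B^0$ but not on $B^v$. Lemma 2 gives $|P_k(B^v)|\ge2^{rk}$.

The frame has $O(Lr)$ vertices and facts, and each fact has arity at most $r$. Its graph has degree at most four, so each vertex has at most eight legal tiles. Thus, $B^v$ has $O(Lr\,16^r)$ copies and $O(L^3r^42^r)$ links. Encoding multiplies the number of facts by at most $r+1$ and adds $O(r^2)$ facts. For fixed $p$ and large $k$, both $B^v$ and $\mathrm{enc}(B^v)$ therefore have at most $2^{5r}$ facts, and so
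$$\mathrm{size}_P(2^{5r})\ge2^{rk}-2^{5r}.$$

Given a large $n$, choose $k$ with $2^{5r}\le n<2^{10r}$. Then $k=\log_2\log_2n-O(1)$, and
$$\mathrm{size}_P(n)\ge n^{k/10}-n=n^{\Omega(\log\log n)}.\qquad∎$$
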